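\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Ultra valuations in one induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Lehmann's theorem that five properties of a
real-valued function on the subsets of a finite set are equivalent.
The substance of the theorem is that an ultrametric condition on triples of items
implies an exchange property for pairs of bundles.
Earlier proofs first derive a condition on four items and then carry out two
inductions.
The proof given here is a single induction and needs no condition on four items.
The exchange property asks that certain functions attain their maximum twice.
Outside a trivial case each of them is, up to additive constants, the pointwise
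maximum of two that come earlier in the induction.
\end{abstract}

\section{Introduction} \label{sec:intro}
Economists and discrete optimizers have both met set functions whose behavior on
large bundles is governed by a condition on three items.

In economics such a condition was found, for the substitutes valuations of Kelso and
Crawford~\cite{KC}, by Reijnierse, van Gellekom and Potters~\cite{RGP} and by
Lehmann, Lehmann and Nisan~\cite{LLN}.
Its ultrametric form comes from Bing, Lehmann and Milgrom~\cite{BLM}.
In optimization, exchange properties describe the valuated matroids of Dress and
Wenzel~\cite{DW} and the greedily optimizable functions of Dress and
Terhalle~\cite{DT}.

Lehmann~\cite[Theorem 2]{Lehmann} proved that, for any real-valued function on the
subsets of a finite set, the properties {\bf Ultra}, {\bf LLN}, {\bf RGP} and
{\bf DT} taken from~\cite{BLM,LLN,RGP,DT} are all equivalent to a property he called
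{\bf Exchange}.
The one difficult implication leads from {\bf Ultra} to {\bf Exchange}.
His proof of it has four parts: a reduction to disjoint bundles, an induction for the
case in which one bundle is a singleton, a case analysis that yields an inequality on
four items, and a second induction that rests on that inequality.

The closest other argument is that of Murota and Shioura~\cite{MS}, simplified for
set functions by Murota~\cite{Murota}, where {\bf Exchange} appears as the pair of
conditions (P2) and (P3).
It concerns $M^{\natural}$-concave functions and, unlike~\cite{Lehmann} and the present
paper, allows them to take the value $-\infty$.
It too obtains the four-item inequality by cases~\cite[Section 3.2]{Murota}, and it
treats bundles of equal and of unequal sizes by separate minimal counterexample
arguments with auxiliary prices~\cite[Lemmas 3.4 and 3.5]{Murota}.
Joswig, Loho, Luber and Olarte~\cite[Theorem 10]{JLLO} also pass through the four-item
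inequality, and then rely on the local exchange theorem for valuated matroids.

This paper proves Lehmann's theorem in full with one induction, whose step is the
identity~(\ref{eq:main}) below.
There is no four-item inequality, no separate treatment of singletons or of equal
sizes, and no preliminary reduction or choice of prices.
No outside result is used, but several ideas are borrowed.
Induction on the distance between two bundles, guided by an extremal item, is the
method of~\cite{MS,Murota}, and~\cite{Lehmann} makes similar extremal choices.
Expressing an exchange property by a maximum attained twice is the usual form of the
tropical incidence-Pl\"ucker relations, see Brandt, Eur and Zhang~\cite{BEZ}.
That such a condition survives pointwise maxima is the tropical convexity of tropical
hyperplanes, see Develin and Sturmfels~\cite{DS}.
The easy implications of Sections~\ref{sec:LLN} and~\ref{sec:DT} are those
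of~\cite{Lehmann}.
What we believe to be new is the use of~(\ref{eq:main}) to go directly from three
items to {\bf Exchange}.

\section{Basic notions and notations} \label{sec:basic}
Throughout, $\Omega$ is a finite set of items, its subsets are called bundles, and a
valuation is an arbitrary function $v : 2^{\Omega} \rightarrow \mathbb{R}$.
We write $A + x$ for $A \cup \{x\}$ when $x \notin A$, $A - x$ for $A - \{x\}$ when
$x \in A$, and $A \sd B$ for the symmetric difference.
One convention will save us some case distinctions:
\[
\mbox{the expression } v(A + x) \mbox{ stands for } -\infty \mbox{ when } x \in A .
\]
For distinct $x , y \notin R$, the marginal value of $x$ given $y$ and the
complementarity of $x$ and $y$, both in the presence of $R$, are
\begin{align*}
v_{R}(x \mid y) & = v(R + x + y) - v(R + y), \\
c_{R}(x , y) & = v(R + x + y) - v(R + x) - v(R + y) + v(R).
\end{align*}

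\begin{definition} \label{def:tied}
A finite list of elements of $\mathbb{R} \cup \{-\infty\}$, or a function from a finite
set to $\mathbb{R} \cup \{-\infty\}$, is {\em tied} if its maximum occurs in at least
two places.
\end{definition}
Adding a real constant to a tied function leaves it tied.
The pointwise maximum of two tied functions is tied: take one of the two whose maximum
is largest, and two places where it attains that maximum.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:exchange} restates {\bf Exchange} in terms of ties.
Section~\ref{sec:ultra} does the same for {\bf Ultra} and then gives the induction.
Sections~\ref{sec:LLN} and~\ref{sec:DT} deal with the three remaining properties and
end with the theorem.
Section~\ref{sec:conclusion} comments on the argument.

\section{The Exchange property} \label{sec:exchange}
\begin{definition} \label{def:exchange}
A valuation $v$ satisfies {\bf Exchange}, and is called an {\em ultra} valuation, if
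whenever $|A| \leq |B|$ and $x \in A - B$, some $y \in B - A$ satisfies
\[
v(A) + v(B) \leq v(A - x + y) + v(B - y + x).
\]
\end{definition}

The two sides of this inequality are values of a single function.
For bundles $S$ and $J$ put
\begin{equation} \label{eq:f}
f_{S}(t) = v(S + t) + v(J - t), \qquad t \in J .
\end{equation}
The bundle $J$ stays fixed in each argument, so we omit it from the notation.

\begin{lemma} \label{le:exchange}
If $f_{S}$ is tied whenever $|S| \leq |J| - 2$, then $v$ satisfies {\bf Exchange}.
\end{lemma}
\begin{proof}
Given $A$, $B$ and $x$, take $S = A - x$ and $J = B + x$, so that $|S| \leq |J| - 2$.
The function $f_{S}$ is finite exactly on $(B - A) + x$.
Being tied, it has a maximizer $y \in B - A$, and $f_{S}(x) \leq f_{S}(y)$ is the
required inequality.
\end{proof}

\section{The Ultra property} \label{sec:ultra}
\begin{definition} \label{def:ultra}
A valuation $v$ satisfies {\bf Ultra} if, for every bundle $R$ and all distinct
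$x , y , z \notin R$,
\[
c_{R}(x , y) > c_{R}(x , z) \ \Rightarrow \ c_{R}(y , z) = c_{R}(x , y).
\]
\end{definition}

The {\em triple} of $x , y , z$ over $R$ is the list of the three numbers
\begin{align*}
\sigma_{x} & = v(R + x) + v(R + y + z), \\
\sigma_{y} & = v(R + y) + v(R + x + z), \\
\sigma_{z} & = v(R + z) + v(R + x + y).
\end{align*}
Subtracting $v(R + x) + v(R + y) + v(R + z) - v(R)$ from each gives $c_{R}(y , z)$,
$c_{R}(x , z)$ and $c_{R}(x , y)$.
So {\bf Ultra} reads $\sigma_{z} > \sigma_{y} \Rightarrow \sigma_{x} = \sigma_{z}$.
As it is required for every ordering of the three items, {\bf Ultra} {\em says exactly
that every triple is tied}.

Keep $x$ and $y$ distinct and outside $R$.
By our convention the triple makes sense for all the other items $z$ as well, and for
those it is automatically tied.
If $z \in R$ all its entries are $-\infty$, and if $z \in \{x , y\}$ one entry is
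$-\infty$ and the other two coincide.

\begin{lemma} \label{le:central}
If $v$ satisfies {\bf Ultra} and $|S| \leq |J| - 2$, then $f_{S}$ is tied.
\end{lemma}
\begin{proof}
Fix $J$ and use induction on the distance $|S \sd J|$, which is at least $2$.
If it equals $2$, then $S = J - y - z$ for two items $y$ and $z$.
The only finite values of $f_{S}$ are $f_{S}(y)$ and $f_{S}(z)$, and both equal
$v(J - y) + v(J - z)$.

Let $|S \sd J| \geq 3$.
Pick $a \in S - J$ if possible, and $a \in J - S$ otherwise.
Put $R = S - \{a\}$.
Then $S$ is one of the bundles $R$ and $R + a$; call the other one $S'$.
In the nonempty set $J - (R + a)$ pick an item $b$ that maximizes
\[
v(S' + b) - v(S + b).
\]
Both $S'$ and $R + b$ are closer to $J$ than $S$ is.
Both have at most $|J| - 2$ items, since they are larger than $S$, by one item, only
when $S \subseteq J$, and then $|S| \leq |J| - 3$.
By the induction hypothesis, $f_{S'}$ and $f_{R + b}$ are tied.

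Let $t \in J$.
The triple of $a , b , t$ over $R$ consists, in some order, of
\begin{align*}
\alpha & = v(S + t) + v(S' + b), \\
\beta  & = v(S' + t) + v(S + b), \\
\gamma & = v(R + b + t) + v(R + a).
\end{align*}
We have $\beta \leq \alpha$.
For $t \notin R + a$ this is the choice of $b$, and every other $t \in J$ lies in $S'$,
so that $\beta = -\infty$.
Since the triple is tied, $\alpha \leq \max(\beta , \gamma)$ and
$\gamma \leq \max(\alpha , \beta) = \alpha$.
Hence $\alpha = \max(\beta , \gamma)$.
Adding $v(J - t)$ we obtain, for every $t \in J$,
\begin{equation} \label{eq:main}
f_{S}(t) + v(S' + b) =
\max \bigl( f_{S'}(t) + v(S + b) , \; f_{R + b}(t) + v(R + a) \bigr).
\end{equation}
The numbers $v(S' + b)$, $v(S + b)$ and $v(R + a)$ are finite and independent of $t$.
The right side is thus a pointwise maximum of two tied functions, and $f_{S}$ is tied.
\end{proof}

\section{Two other conditions on three items} \label{sec:LLN}
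\begin{definition} \label{def:LLN}
A valuation $v$ satisfies {\bf LLN}, respectively {\bf RGP}, if the corresponding line
holds for every bundle $R$ and all distinct $x , y , z \notin R$:
\begin{align*}
& {\bf LLN} && v_{R}(z \mid x) > v_{R}(z \mid y) \ \Rightarrow \
v_{R}(x \mid y) \geq v_{R}(x \mid z), \\
& {\bf RGP} && \sigma_{z} \leq \max(\sigma_{y} , \sigma_{x}).
\end{align*}
\end{definition}
In~\cite{Lehmann} {\bf RGP} is written with marginal values, which subtracts $2v(R)$
from both sides.

\begin{lemma} \label{le:LLN}
Each of {\bf LLN} and {\bf RGP} is equivalent to {\bf Ultra}.
\end{lemma}
\begin{proof}
Once the marginal values are expanded, {\bf LLN} reads
$\sigma_{y} > \sigma_{x} \Rightarrow \sigma_{z} \geq \sigma_{y}$, that is,
$\sigma_{y} \leq \max(\sigma_{x} , \sigma_{z})$.
Taken over all orderings of the items, both {\bf LLN} and {\bf RGP} therefore say that
no entry of a triple exceeds both of the others, i.e., that every triple is tied.
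\end{proof}

\section{The condition of Dress and Terhalle} \label{sec:DT}
\begin{definition} \label{def:DT}
A valuation $v$ satisfies {\bf DT} if, whenever $S$ and $T$ are disjoint bundles,
$|T| \geq 3$ and $x \in T$, some $y \in T - x$ satisfies
\[
v(S + x) + v((S \cup T) - x) \leq v(S + y) + v((S \cup T) - y).
\]
\end{definition}

\begin{lemma} \label{le:DT}
{\bf Exchange} implies {\bf DT}, and {\bf DT} implies {\bf RGP}.
\end{lemma}
\begin{proof}
For the first claim apply {\bf Exchange} to $A = S + x$ and $B = (S \cup T) - x$.
Here $|A| < |B|$ and $B - A = T - x$.
For the second apply {\bf DT} to $S = R$, $T = \{x , y , z\}$ and the item $z$.
\end{proof}

The circle of implications is now closed.
\begin{theorem}[Lehmann] \label{the:equivalence}
For any finite set $\Omega$ and any $v : 2^{\Omega} \rightarrow \mathbb{R}$, each of
{\bf Exchange}, {\bf Ultra}, {\bf LLN}, {\bf RGP} and {\bf DT} implies the other four.
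\end{theorem}
\begin{proof}
Lemmas~\ref{le:central} and~\ref{le:exchange} lead from {\bf Ultra} to {\bf Exchange},
and Lemma~\ref{le:DT} from there to {\bf DT} and {\bf RGP}.
By Lemma~\ref{le:LLN}, {\bf RGP}, {\bf LLN} and {\bf Ultra} are equivalent.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
In~\cite{Lehmann,Murota} an instance of {\bf Exchange} is reduced to one smaller
instance.
When that reduction swaps an item of a bundle for another, it calls for the four-item
inequality.
Equation~(\ref{eq:main}) uses two smaller instances at once, and three items then
suffice.
The four-item inequality comes out as a consequence: it is the case
$|A - B| = |B - A| = 2$ of {\bf Exchange}.

Like Lehmann's theorem, the proof assumes that every bundle has a finite value.
This is used in choosing $b$ and in cancelling the constant $v(S' + b)$
in~(\ref{eq:main}).
We make no claim about valuations for which some bundles are infeasible.

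\begin{thebibliography}{99}

\bibitem{BLM}
M.~Bing, D.~Lehmann and P.~Milgrom.
Presentation and structure of substitutes valuations.
In {\em Proceedings of the 5th ACM Conference on Electronic Commerce}, 2004.

\bibitem{BEZ}
M.~Brandt, C.~Eur and L.~Zhang.
Tropical flag varieties.
arXiv:2005.13727, 2020.

\bibitem{DS}
M.~Develin and B.~Sturmfels.
Tropical convexity.
{\em Documenta Mathematica}, 9:1--27, 2004.

\bibitem{DT}
A.~W.~M. Dress and W.~Terhalle.
Well-layered maps: a class of greedily optimizable set functions.
{\em Applied Mathematics Letters}, 8(5):77--80, 1995.

\bibitem{DW}
A.~W.~M. Dress and W.~Wenzel.
Valuated matroids.
{\em Advances in Mathematics}, 93:214--250, 1992.

\bibitem{JLLO}
M.~Joswig, G.~Loho, D.~Luber and J.~A. Olarte.
Generalized permutahedra and positive flag Dressians.
arXiv:2111.13676, 2021.

\bibitem{KC}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
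{\em Econometrica}, 50:1483--1504, 1982.

\bibitem{LLN}
B.~Lehmann, D.~Lehmann and N.~Nisan.
Combinatorial auctions with decreasing marginal utilities.
{\em Games and Economic Behavior}, 55:270--296, 2006.

\bibitem{Lehmann}
D.~Lehmann.
Ultra valuations.
arXiv:1712.04236, 2017.

\bibitem{Murota}
K.~Murota.
Exchange properties of $M^{\natural}$-concave set functions and valuated matroids.
arXiv:2105.14228, 2021.

\bibitem{MS}
K.~Murota and A.~Shioura.
Simpler exchange axioms for M-concave functions on generalized polymatroids.
{\em Japan Journal of Industrial and Applied Mathematics}, 35:235--259, 2018.

\bibitem{RGP}
H.~Reijnierse, A.~van Gellekom and J.~A.~M. Potters.
Verifying gross substitutability.
{\em Economic Theory}, 20:767--776, 2002.

\end{thebibliography}

\end{document}
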